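# WAPEX: Efficient Fourier Phase Retrieval of Random Wavelet-Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a real periodic signal with $n$ samples on a dyadic grid, in any fixed dimension, from the $n$ squared magnitudes of its discrete Fourier transform. No mask, reference or oversampling is available. The signal is sparse in a compactly supported orthonormal wavelet basis of Haar or Daubechies type. Its coefficients are independent and nonzero with probability $s/n$. The nonzero ones have random signs, and magnitudes within a constant factor of a known power law in the scale, with exponent limited by the regularity of the wavelet. We introduce WAPEX (WAvelet Phase EXtension), in which each recovered scale serves as a holographic reference for the next. For $\operatorname{polylog}n\le s\le n/\operatorname{polylog}n$, we prove that with probability $1-\delta$ it finds the support exactly and converges geometrically to the signal, up to trivial ambiguities, in nearly linear time. It tolerates independent Gaussian noise up to a polylogarithmic factor below the level at which every method fails.

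## I. Introduction

A diffraction experiment records the Fourier intensity of an object and loses the phase. Sparsity is a natural substitute for the missing information. The central questions are how many nonzero coefficients an efficient algorithm can recover, and how much noise it can withstand.

Shechtman, Beck and Eldar [1] approached these questions with the local search method GESPAR. For signals sparse in the pixel basis, their simulations suggested that about $s^3$ measurements are needed to find $s$ coefficients. Jaganathan, Oymak and Hassibi [2] proved efficient recovery of random pixel-sparse signals from oversampled data for $s=O(n^{1/2-\epsilon})$, and robust recovery for $s=O(n^{1/4-\epsilon})$. Without oversampling, the benchmarks of Elser, Lan and Bendory [3] indicate a cost exponential in $s^2/n$.

Other work reaches larger $s$ without giving an algorithm. Edidin and Suresh [4] proved generic uniqueness up to $s\approx n/2$ in a generic basis. Zhang and Zhang [5] proved generic local stability on a given random pixel support of size $n^{1-\epsilon}$, with quantitative bounds up to order $\sqrt n$.

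The formulation in [1] allows an arbitrary sparsity basis and is aimed at images, for which the usual choice is a wavelet basis. Transform-domain priors have been explored numerically in diffraction imaging [6], [7]. We know of no recovery guarantee for wavelet-sparse signals from a single unmasked pattern.

We give such a guarantee for random wavelet coefficients of bounded dynamic range at each scale. It holds for $s$ up to $n/\operatorname{polylog}n$, without oversampling, in any fixed dimension and at any fixed signal-to-noise ratio. The sparsity, the running time and the noise tolerance are each optimal up to logarithmic factors. Thus the cubic and quadratic scalings seen in the pixel basis do not govern this model. We make no claim about the pixel basis itself.

The method rests on two facts. The coarsest occupied scales contain so few wavelets that their cross-correlations can be read individually from the autocorrelation. Moreover, the spectrum of a compactly supported wavelet covers almost all the frequencies used by the next scale. Correlating the data with one known scale therefore reveals the next, with interference governed by the density $s/n$.

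Several ingredients have precedents. Locating atoms from autocorrelation peaks and superposing shifted autocorrelations is classical in crystallography [8]. Isolated peaks and odd cycles are used in [2], [5]. Holography with an extended reference appears in [9], and coarse-to-fine reconstruction in [10], [11]. Our contribution is to extract the first reference from the data, and to prove that the extension across scales and the final refinement succeed.

Section II sets out the model. Section III presents the algorithm and the main theorem, and Section IV accounts for the running time. The proofs are in the Appendix.

## II. Problem Formulation

### A. The Wavelet Basis

Let $L=2^J$ and $n=L^d$. Signals are real functions on the grid $(L^{-1}\mathbb Z/\mathbb Z)^d$ in the unit torus, where distances are measured in the maximum norm. The unitary DFT $\hat x(\omega)$ is indexed by $\omega\in\mathbb Z^d\cap(-L/2,L/2]^d$. We write $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, $\langle f,g\rangle=\sum\bar fg$ and $\ell=\log n$. Unmarked norms are Euclidean or operator norms.

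Fix a trigonometric polynomial $m_0$ with real coefficients and no zeros on $[-1/4,1/4]$, such that $m_0(0)=1$ and $|m_0(\theta)|^2+|m_0(\theta+1/2)|^2=1$. Put $m_1(\theta)=e(-\theta)\overline{m_0(\theta+1/2)}$. The Fourier transforms of the scaling function and the wavelet are the entire functions
$$g_0(\xi)=\prod_{k\ge1}m_0(\xi/2^k),\qquad g_1(\xi)=m_1(\xi/2)g_0(\xi/2).$$
We assume that for some $r>0$ and all real $\xi$,
$$|g_0(\xi)|\le C(1+|\xi|)^{-r-1/2},\qquad |g_1(\xi)|\le C|\xi|^r.\tag{1}$$
The Haar filter and all Daubechies filters qualify with $r=1/2$. Daubechies filters of high order allow arbitrarily large $r$ [12, Chs. 6–7].

For $o\in\{0,1\}^d$ let $g_o=g_{o_1}\otimes\cdots\otimes g_{o_d}$. An index $\lambda=(j,o,t)$ consists of a *level* $0\le j<J$, an orientation $o\ne\mathbf 0$ and a position $t\in(2^{-j}\mathbb Z/\mathbb Z)^d$. The corresponding discrete periodic wavelet is given by
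$$\hat\psi_\lambda(\omega)=2^{-jd/2}e(-\omega\cdot t)\,\frac{g_o(\omega/2^j)}{g_{\mathbf 0}(\omega/L)}.\tag{2}$$
The denominator is bounded away from zero. With the constant vector, assigned to level $0$, these wavelets form the usual orthonormal basis. Indices sharing $(j,o)$ form a *subband*. For a constant $C_0\ge1$, each $\psi_\lambda$ is supported within $C_02^{-j-1}$ of its position.

### B. Signal and Measurements

Fix $0\le\beta<r$ and $\kappa\ge1$, and let $p=s/n$. The signal is
$$x=\sum_\lambda\sigma_\lambda z_\lambda\psi_\lambda,\qquad \sigma_\lambda=2^{-\beta j_\lambda}.\tag{3}$$
The $z_\lambda$ are independent, identically distributed and symmetric. Each is zero with probability $1-p$, and otherwise $1\le|z_\lambda|\le\kappa$. The indices in $S=\operatorname{supp}z$ are called *active*. We observe
$$Y(\omega)=|\hat x(\omega)|^2+W(\omega).\tag{4}$$
The $W(\omega)$ are centered Gaussian variables, independent of each other and of $x$, with standard deviations at most $\nu\,\mathbb E|\hat x(\omega)|^2$.

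For $\beta=0$ this includes white noise and, after scaling, the amplitude distribution simulated in [1]. In general the mean spectrum is of order $p(1+|\omega|)^{-2\beta}$. The algorithm is given the filter, $\beta$, $\kappa$, $p$, $\mathbb E|z_\lambda|$ and $\mathbb Ez_\lambda^2$.

The data are unchanged by translation, reflection and a global change of sign. We call these and their compositions *trivial transformations*.

Define the *octave* $i(\omega)$ as the least integer $i\ge0$ with $|\omega|_\infty\le2^i$, and put
$$\varphi_\lambda(\omega)=2^{\beta(i(\omega)-j_\lambda)}\hat\psi_\lambda(\omega),\qquad \tilde\varphi_\lambda(\omega)=2^{\beta(j_\lambda-i(\omega))}\hat\psi_\lambda(\omega).$$
The square matrices $\Phi,\tilde\Phi$ with these columns satisfy $\tilde\Phi^*\Phi=I$. Multiplying (4) by $4^{\beta i(\omega)}$ gives the normalized data
$$y=|X|^2+w,\qquad X=\Phi z.\tag{5}$$
The function $P(\omega)=\mathbb E|X(\omega)|^2$ is known.

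## III. WAvelet Phase EXtension (WAPEX)

Fix a failure probability $\delta\in(0,1)$. A subband of level $j$ has on average $s_j=p2^{jd}$ active indices. We use the following parameters.

- $j_0$ is the last level with $s_{j_0}\le\delta/4$, and $j_1=j_0+D_0$.
- For $k=2,3,4$, $j_k$ is the first level with $s_{j_k}\ge\ell^{A_k}$.
- $\Delta=C_02^{-j_0}$, $\tau=\ell^{-A_\tau}$ and $\vartheta=\sqrt p\,\ell^{-2A_2-1}$.

These exponents, and the constants $1\le D_0\le D_1$, $c_1$ and $\eta$, are chosen in the Appendix.

### A. The Pair Search

For an ordered pair of indices $(a,b)$, let $B_{ab}=\hat\psi_a\overline{\hat\psi_b}$ and call $t_a-t_b$ its *lag*. Define
$$\Pi_{ab}=\frac{\operatorname{Re}\langle B_{ab},Y\rangle}{\|B_{ab}\|},\qquad Z_{ab}=\frac{\Pi_{ab}}{\sigma_a\sigma_b\|B_{ab}\|}.\tag{6}$$
The first quantity is a matched filter for the pair. The second estimates $z_az_b$.

Let $j_1\le j\le j_3$ and $\rho_j=4^{-\beta j}2^{-jd/2}$. A *$j$-pair* has both levels in $[j-D_0,j]$. A *wide $j$-pair* has both levels in $[\max(j_0,j-D_1),j+D_1]$. A $j$-pair $(a,b)$ is *accepted* if:

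1. its lag is farther than $10\Delta$ from $0$;
2. $|\Pi_{ab}|\ge c_1\rho_j$;
3. $|\Pi_{ab}|\ge(1-\eta)|\Pi_{a'b'}|$ for every wide $j$-pair $(a',b')$ whose lag is within $2\Delta$ of $t_a-t_b$.

A *$j$-clique* is a set in which all ordered pairs of distinct elements are accepted $j$-pairs.

> **Algorithm 1: Pair search**
>
> **Input:** $Y$. **Output:** estimates $u_\lambda$ at levels up to $j_3$.
>
> 1. Select a largest $j_1$-clique, called the *seed*. Give one member $a$ the sign $+$, and every other member $b$ the sign of $Z_{ab}$.
> 2. For $j=j_1+1,\dots,j_3$, take three selected indices of level $j-1$. Select each $\lambda$ of level $j$ that forms a $j$-clique with them. Its sign is $\operatorname{sgn}Z_{\lambda a}$ times the sign of $a$, where $a$ is one of the three.
> 3. For each selected $a$, set $|u_a|=|Z_{ab}Z_{ab'}/Z_{bb'}|^{1/2}$. Here $b,b'$ are two other selected indices, taken from the seed if $a$ is in the seed and from the subband of $a$ otherwise. Set all unselected coefficients to zero.

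### B. The Extension Step

For $j>j_3$, let $\mathcal A_j$ be the subband $(j-1,\mathbf 1)$. Put
$$q_j=\sum_{a\in\mathcal A_j}|\varphi_a|^2,\qquad Q_j=(\mathbb E|z_\lambda|)\,q_j,$$
$$\Omega_j=\{\omega:\ q_j(\omega)\ge\tau,\ \ 2\omega\notin2^{j-1}\mathbb Z^d\}.$$

> **Algorithm 2: Extension**
>
> **Input:** $y$ and the output of Algorithm 1. **Output:** the full vector $u$.
>
> For $j=j_3+1,\dots,J-1$, form the reference $R_j=\sum_{a\in\mathcal A_j}\operatorname{sgn}(u_a)\varphi_a$. For each $\lambda$ of level $j$, compute
> $$v_\lambda=\operatorname{Re}\sum_{\omega\in\Omega_j}\overline{\tilde\varphi_\lambda(\omega)}\,\frac{(y(\omega)-P(\omega))R_j(\omega)}{Q_j(\omega)}.\tag{7}$$
> Set $u_\lambda=v_\lambda$ if $|v_\lambda|>1/2$, and $u_\lambda=0$ otherwise.

The reference uses only the support and the signs. These will be recovered exactly, so errors do not accumulate across levels.

### C. The Clipped Gauss–Newton Method

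As in [1], the values on the estimated support are refined by Gauss–Newton steps. We freeze the Jacobian at $u$ and clip the quadratic remainder. For real $h,\zeta$ supported on $\operatorname{supp}u$, define entrywise
$$M_0h=2\operatorname{Re}(\overline{\Phi u}\,\Phi h),$$
$$F(\zeta)=|\Phi u|^2+M_0(\zeta-u)+\min\{|\Phi(\zeta-u)|,\vartheta\}^2.\tag{8}$$

> **Algorithm 3: Refinement**
>
> **Input:** $y,u,T$. **Output:** $z^{(T)}$.
>
> Set $z^{(0)}=u$. For $k=0,\dots,T-1$, compute the least-squares step $M_0^\dagger(y-F(z^{(k)}))$ with relative error at most $1/8$, and add it to $z^{(k)}$ to obtain $z^{(k+1)}$.

### D. The WAPEX Algorithm

WAPEX runs Algorithms 1, 2 and 3 in order.

**Theorem 1.** *Consider the model of Section II, with $d$, the filter, $\beta$, $\kappa$ and $\delta$ fixed. There are constants $A,n_0$ and a choice of the constants of WAPEX with the following property. Suppose that $n\ge n_0$ and*
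$$\log^An\le s\le\frac{n}{(1+\nu^2)\log^An}.\tag{9}$$
*Then, with probability at least $1-\delta$, some trivial transform of $x$ has a coefficient vector $z'$, in the sense of (3), that is a signed rearrangement of $z$ within subbands and satisfies the following.*

1. *The vector $u$ has exactly the support and the signs of $z'$.*
2. *For every $T\ge0$,*
$$\frac{\|z^{(T)}-z'\|}{\|z\|}\le2^{-T}+\nu\sqrt{\frac sn}\,\log^{A/3}n.\tag{10}$$
3. *Computing $z^{(T)}$ takes at most $(T+1)\,n\log^An$ real arithmetic operations.*

*Proof.* See Appendices A–E for parts 1 and 2, and Section IV for part 3. ∎

For $\nu=0$ the iterates converge to $z'$. Under (9), the noise term in (10) tends to zero, even when the noise is much stronger than the intensities. The upper bound in (9) is necessary up to its logarithmic factor.

**Proposition 2.** *Suppose that the noise standard deviations equal $\nu\,\mathbb E|\hat x(\omega)|^2$, that $s\ge\log^2n$, and that $n$ is large. If some estimator comes, with probability at least $1/2$, within $\|z\|/(2\kappa)$ of a signed rearrangement $z'$ induced by a trivial transformation, then $\nu^2\le Cn/s$.*

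*Proof.* See Appendix F. ∎

## IV. Fourier Implementation Details

Products with $\Phi$, $\tilde\Phi$ and their adjoints require one FFT and one fast wavelet transform. The bounds below hold on the success event of Theorem 1.

The value $\Pi_{ab}$ depends only on the two subbands and the lag. One FFT gives all lags for two given subbands, and there are $O(\ell)$ relevant pairs of subbands. The third acceptance test is a sliding maximum.

By Lemma 2, each accepted $j_1$-pair is congruent to one of $O(1)$ active wide $j_1$-pairs. Given the subbands, this congruence determines the lag. Hence only $O(1)$ combinations of subbands and lag are accepted at level $j_1$. Any clique can be translated so that one of its coarsest members lies at the origin. This leaves $O(1)$ candidate members, so an exhaustive search for the seed takes constant time.

Algorithm 2 uses $O(1)$ fast transforms per level. By Appendix E, $M_0$ has condition number at most $\ell^{2A_2+2}$. Gradient descent therefore solves each least-squares problem to the required accuracy in $O(\ell^{4A_2+4})$ steps. This proves part 3 of Theorem 1 for $A$ large enough.

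## V. Conclusion

Random wavelet-sparse signals of bounded dynamic range at each scale can be recovered from one unmasked, critically sampled Fourier intensity, with sparsity, noise tolerance and running time optimal up to logarithms. The result is asymptotic. The exponent $A$ has not been optimized, and we report no simulations. Clustered supports, dense coarse scales and a constant fraction of nonzero coefficients are not covered.

## References

[1] Y. Shechtman, A. Beck and Y. C. Eldar, "GESPAR: Efficient phase retrieval of sparse signals," *IEEE Trans. Signal Process.*, vol. 62, pp. 928–938, 2014.

[2] K. Jaganathan, S. Oymak and B. Hassibi, "Sparse phase retrieval: Uniqueness guarantees and recovery algorithms," arXiv:1311.2745.

[3] V. Elser, T.-Y. Lan and T. Bendory, "Benchmark problems for phase retrieval," arXiv:1706.00399.

[4] D. Edidin and A. Suresh, "The generic crystallographic phase retrieval problem," arXiv:2307.06835.

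[5] R. Zhang and H. Zhang, "Stability of sparse crystallographic phase retrieval," arXiv:2611.40405.

[6] S. Marchesini, "Ab initio compressive phase retrieval," arXiv:0809.2006.

[7] L. Baghaei Rad, Y. Takashima, P. Pianetta, J. Miao and R. F. W. Pease, "Iterative phase recovery using wavelet domain constraints," EIPBN abstracts, 2011.

[8] M. J. Buerger, *Vector Space and Its Application in Crystal-Structure Investigation*. Wiley, 1959.

[9] M. Guizar-Sicairos and J. R. Fienup, "Holography with extended reference by autocorrelation linear differential operation," *Opt. Express*, vol. 15, 2007.

[10] A. Barnett, L. Greengard, A. Pataki and M. Spivak, "Rapid solution of the cryo-EM reconstruction problem by frequency marching," *SIAM J. Imaging Sci.*, vol. 10, 2017.

[11] B. Seifert, H. Stolz, M. Donatelli, D. Langemann and M. Tasche, "Multilevel Gauss–Newton methods for phase retrieval problems," *J. Phys. A*, vol. 39, 2006.

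[12] I. Daubechies, *Ten Lectures on Wavelets*. SIAM, 1992.

[13] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[14] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," in *High Dimensional Probability VII*, 2016.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[16] M. Rudelson and R. Vershynin, "Sampling from large matrices: An approach through geometric functional analysis," *J. ACM*, vol. 54, 2007.

## Appendix: Proofs

Positive constants $c,C$ may depend on the fixed parameters of Theorem 1. They do not depend on $n,s,\nu$ or on the exponents, which are chosen sufficiently large in the order
$$A_2,\quad A_\tau,\quad A_3,\quad A_4,\quad A.$$
By (9), $(1+\nu^2)p\le\ell^{-A}$, $j_0\to\infty$ and $J-j_4\to\infty$. Also $s_{j_0}\ge c$. "With high probability" means with probability $1-o(1)$.

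Besides Bernstein's inequality, we use four published facts.

- **(F1)** A polynomial of degree at most three in independent fair signs exceeds $C\ell^{3/2}$ times its $L^2$ norm in absolute value with probability at most $n^{-10}$ [13, Ch. 9].
- **(F2)** Independent positive semidefinite matrices $T_k$ of order at most $n$ satisfy $\mathbb E\|\sum T_k\|\le2\|\sum\mathbb ET_k\|+C\ell\,\mathbb E\max\|T_k\|$ [14].
- **(F3)** For fixed Hermitian $T_k$ of order at most $n$ and independent standard Gaussians $\xi_k$, we have $\|\sum\xi_kT_k\|\le C(\ell\|\sum T_k^2\|)^{1/2}$ with probability at least $1-n^{-10}$ [15].
- **(F4)** If an orthonormal multiresolution analysis has a real, compactly supported scaling function and wavelet, and the wavelet is symmetric or antisymmetric, then it is the Haar system [12, Thm. 8.1.4].

### A. Preliminaries

Let $\gamma=r-\beta$. Let $1_i$ denote restriction to octave $i$, and let $\Phi_j$ consist of the columns of level $j$.

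**Lemma 1.** *For $\lambda$ of level $j$ and $\omega$ in octave $i$,*
$$\|1_i\Phi_j\|\le C2^{-\gamma|i-j|},\qquad|\varphi_\lambda(\omega)|\le C2^{-jd/2}2^{-\gamma|i-j|}.\tag{11}$$
*The same holds for $\tilde\Phi$. Consequently $\|\Phi\|,\|\Phi^{-1}\|\le C$ and $cp\le P\le Cp$.*

*Proof.* By (2), synthesis from one subband is a unitary DFT modulo $2^j$, extended periodically and multiplied by $g_o(\omega/2^j)/g_{\mathbf0}(\omega/L)$. The sum of $|g_o(\omega/2^j)|^2$ over one residue class in octave $i$ is at most $C2^{-2r|i-j|}$. For $i\le j$ this follows from the second bound in (1), as there are at most $3^d$ terms. For $i>j$ it follows by summing the first bound, which $g_1$ also satisfies. The weights cost a factor of at most $2^{\beta|i-j|}$, giving (11). The constant vector satisfies (11) trivially. Schur's test bounds $\|\Phi\|$ and $\|\tilde\Phi\|=\|\Phi^{-1}\|$, so the rows of $\Phi$ have norms between $c$ and $C$. ∎

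With probability at least $1-\delta/4$, no index below level $j_0$ is active. We condition on this in Appendices A–E, leaving $P$ unchanged. The remaining coefficients are still independent, and their columns satisfy $\|\varphi_\lambda\|_\infty\le C\sqrt p$. We work on three further events.

**(E1)** Every subband of level $j\ge j_0$ has at most $Cs_j$ active indices, and has at least three if $j\ge j_1-1$.

By Chebyshev's inequality and a geometric sum, this fails with probability at most $\delta/4$ when $D_0$ and $C$ are large.

**(E2)** For every subband $\mathcal B$ of level $j\ge j_0$, every $\omega\in\mathbb Z^d$, and each choice of $\xi_\lambda$ among $1_{z_\lambda\ne0}$, $|z_\lambda|$, $z_\lambda^2$, $z_\lambda$, $\operatorname{sgn}z_\lambda$,
$$\Big|\sum_{\lambda\in\mathcal B}(\xi_\lambda-\mathbb E\xi_\lambda)e(\omega\cdot t_\lambda)\Big|\le C\ell\sqrt{s_j}.$$
This holds with high probability by Bernstein's inequality.

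**(E3)** Every integer combination $\sum n_kt_k$ of distinct active indices of level at most $j_4$, with $0<\sum|n_k|\le6$, is farther than $20\Delta$ from $0$.

Given the other positions, a proportion at most $C\Delta^d\le Cp$ of the choices of the last position violates this. The failure probability is therefore at most $Cps_{j_4}^6=o(1)$.

For the Haar system, some reflection permutes each subband up to signs. The reflected signal has the same law and the same data. In that case we require all good events for both signals, which adds $o(1)$ to the failure probability.

Let $X_j$ be the level-$j$ part of $X$. Put $\Gamma=\Phi_S\Phi_S^*$ and $\tilde P=\sum z_k^2|\varphi_k|^2$. For $\omega$ in octave $i$, (11), (E1) and (E2) give
$$|X_j(\omega)|\le C\ell\sqrt p\,2^{-\gamma|i-j|},\quad\Gamma_{\omega\omega}\le Cp,\quad|\tilde P-P|(\omega)\le C\ell ps_i^{-c}.\tag{12}$$
For the last bound, level $j$ contributes at most $C\ell ps_j^{-c}2^{-2\gamma|i-j|}$ whenever $c\le1/2$. This includes $j<j_0$, where $s_j<1$. Taking $cd<2\gamma$ and summing gives the claim.

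### B. The Pair Search

Write $X=X^-+X^+$, where $X^-$ contains the levels up to $j_4$. In this subsection, "active" refers only to those levels. Put
$$\epsilon_0=2^{-\gamma(j_4-j_3)},\qquad\epsilon_1=s_{j_3}(\ell^2\epsilon_0+\nu\sqrt{p\ell}).$$
The choice of $A_4$ and $A$ makes both smaller than any prescribed power of $1/\ell$.

For a wide $j$-pair let $U_{ab}=\tilde\varphi_a\overline{\tilde\varphi_b}$, so that $\langle U_{ab},y\rangle=\langle B_{ab},Y\rangle/(\sigma_a\sigma_b)$. By (11),
$$\|1_iU_{ab}\|_1\le C2^{-2\gamma|i-j|},\qquad\|1_iU_{ab}\|\le C\sqrt p\,2^{-2\gamma|i-j|}.\tag{13}$$
By (12), $|X|,|X^-|\le C\ell\sqrt p$, and $|X^+|\le C\ell\sqrt p\,\epsilon_02^{\gamma|i-j|}$ on octave $i$. Combining these with a Gaussian union bound, we have with high probability, for all wide $j$-pairs,
$$|\langle U_{ab},y-|X^-|^2\rangle|\le Cp(\ell^2\epsilon_0+\nu\sqrt{p\ell})\le C2^{-jd}\epsilon_1.\tag{14}$$

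Lift the lag of $(a,b)$ to $\mathbb R^d$, and define for $\omega\in\mathbb R^d$
$$V_{ab}(\omega)=e(-\omega\cdot(t_a-t_b))\,g_{o_a}(\omega/2^{j_a})\,\overline{g_{o_b}(\omega/2^{j_b})}.$$
Call two pairs *congruent* if their functions $V$ are proportional for some lifts.

**Lemma 2.** *The constants $c_1,D_1,\eta$ can be chosen so that the following holds. Every $j$-pair of distinct active indices is accepted and satisfies $Z_{ab}=z_az_b+O(\epsilon_1)$. Every accepted $j$-pair has exactly one active ordered pair with lag within $2\Delta$ of its own. That pair is a wide $j$-pair, and the two are congruent.*

*Proof.* The inverse DFT of $B_{ab}$ is supported in $\operatorname{supp}\psi_a-\operatorname{supp}\psi_b$. Thus $\langle B_{ab},B_{kl}\rangle=0$ if the lags are more than $2\Delta$ apart. For two wide $j$-pairs, it already vanishes if they are more than $C2^{-j}$ apart.

After rescaling by $2^j$, only finitely many configurations of two wide $j$-pairs remain. For each, $2^{jd}\langle B_{ab},B_{kl}\rangle$ is a Riemann sum. As $j\to\infty$ and $J-j\to\infty$, it converges to the corresponding integral of $\overline{V_{ab}}V_{kl}$, by (1) and dominated convergence. The functions $V$ are analytic and not identically zero, so $\|B_{ab}\|^2\asymp2^{-jd}$. The equality case of Cauchy–Schwarz gives $\eta=\eta(D_1)>0$ such that, for large $n$, noncongruent wide $j$-pairs satisfy
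$$|\langle B_{ab},B_{kl}\rangle|\le(1-2\eta)\|B_{ab}\|\|B_{kl}\|.\tag{15}$$

By (14), for every wide $j$-pair,
$$\Pi_{ab}=\sum_{k,l\text{ active}}\sigma_k\sigma_lz_kz_l\frac{\langle B_{ab},B_{kl}\rangle}{\|B_{ab}\|}+O(\epsilon_1\rho_j).\tag{16}$$
The inner products are real because the wavelets are real. Choose $c_1$ so that $\sigma_a\sigma_b\|B_{ab}\|\ge2c_1\rho_j$ for all $j$-pairs. For a $j$-pair $(a,b)$, summing (11) over octaves gives
$$|\langle U_{ab},\varphi_k\bar\varphi_l\rangle|\le C2^{-jd}2^{-\gamma\max(|j_k-j|,|j_l-j|)}.$$
Here $C$ and $c_1$ do not depend on $D_1$. Choose $D_1$ so that a pair $(k,l)$ that is not wide contributes at most $c_1\rho_j/2$ to (16) for any $j$-pair $(a,b)$. This also fixes $\eta$.

Suppose that the lag of $(a,b)$ is farther than $10\Delta$ from $0$. By (E3), at most one active pair $(k,l)$ has lag within $4\Delta$ of it, and then $k\ne l$. Only this pair can contribute to (16), for $(a,b)$ or for any competitor in the third test.

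If $(a,b)$ is itself active, the first test holds by (E3), and $(k,l)=(a,b)$. Formula (16) gives the estimate for $Z_{ab}$ and the second test. The third follows from Cauchy–Schwarz.

Conversely, let $(a,b)$ be accepted. By the second test, $(k,l)$ exists, has lag within $2\Delta$, and is wide. It is therefore a competitor, with
$$|\Pi_{kl}|=\sigma_k\sigma_l|z_kz_l|\,\|B_{kl}\|+o(\rho_j)\ge c\rho_j.$$
If the two pairs were not congruent, (15) and (16) would contradict the third test. ∎

**Lemma 3.** *Up to a trivial transformation of the kind stated in Theorem 1, Algorithm 1 recovers the support and signs at all levels up to $j_3$, with $|u_a-z_a|\le C\epsilon_1$.*

*Proof.* Consider a clique with at least three members. For distinct members $a,b$, let $(k,l)$ be the pair from Lemma 2, and put $E_{ab}=\mathbf e_k-\mathbf e_l$, a difference of coordinate vectors. Lags sum to zero around a cycle, so (E3) forces
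$$E_{ab}=-E_{ba},\qquad E_{ab}=E_{aa_0}-E_{ba_0}$$
for a fixed member $a_0$.

The difference of $\mathbf e_k-\mathbf e_l$ and $\mathbf e_{k'}-\mathbf e_{l'}$ has this same form only if $k=k'$ or $l=l'$. Distinct pairs that agree pairwise in one coordinate all agree in the same coordinate. Hence there is an injection $f$ from the clique to the active indices such that $(a,b)$ is congruent either always to $(f(a),f(b))$ or always to $(f(b),f(a))$. Call these the *direct* and *reversed* cases.

Let $G_a(\omega)=|g_{o_a}(\omega/2^{j_a})|$. In both cases $G_aG_b\propto G_{f(a)}G_{f(b)}$. Using three members gives $G_a^2\propto G_{f(a)}^2$. Since $g_0(0)\ne0=g_1(0)$, the orientations agree. The levels also agree. Otherwise one of the analytic functions $|g_0|^2,|g_1|^2$ would be proportional to a proper dilate of itself, and hence a monomial, contradicting (1). Thus $f$ preserves subbands. In the direct case, congruence then forces equal lags, so the clique is a translate of its image.

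The active indices of level at most $j_1$ form a $j_1$-clique. For the seed, $f$ is therefore a bijection onto this set.

In the reversed case, take members with orientation $\mathbf1$ at levels $j_1-1$ and $j_1$, which exist by (E1). The function $\chi(\xi)=g_1(\xi)/g_1(-\xi)$ extends analytically and without zeros near $0$. Congruence, read in one coordinate, gives
$$\chi(2\xi)=\text{const}\cdot e(\theta\xi)\chi(\xi)$$
for some $\theta$. Comparing Taylor coefficients shows that $\log\chi$ is affine. The wavelet is thus symmetric or antisymmetric, and (F4) shows that the system is Haar. Replacing $x$ by its reflection puts us in the direct case.

By Lemma 2 the seed signs are correct up to a global sign. The seed contains an index of level $j_1$, so the translation lies in $2^{-j_1}\mathbb Z^d$. It permutes every subband of level at least $j_1$, and maps the coarser active wavelets to the selected ones. All later steps of WAPEX commute with this translation and with the global sign. We may therefore assume from now on that the seed is the true one.

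In step 2, an active $\lambda$ forms a clique with the three known indices. Conversely, for any such clique, the pairs among the three known indices force the direct case, with $f$ fixing them. The translation is then zero, so $\lambda=f(\lambda)$ is active. The signs and the bound in step 3 follow from $Z_{ab}=z_az_b+O(\epsilon_1)$ and $1\le|z_a|\le\kappa$. ∎

### C. The Extension Step

**Lemma 4.** *For $\lambda$ of level $j>j_3$, we have $\|1_{\Omega_j^c}\tilde\varphi_\lambda\|\le C(\tau+p)^c$.*

*Proof.* Let $D\ge1$ and $\xi=\omega/2^j$. The octaves with $|i-j|>D$ contribute at most $C2^{-2\gamma D}$ to the squared norm. On the others, the refinement equations give
$$|\tilde\varphi_\lambda|^2\le C4^{\beta D}2^{-jd}|g_{\mathbf0}(\xi/2)|^2,\qquad q_j\ge c4^{-\beta D}|g_{\mathbf0}(\xi/2)|^2|m(\xi)|^2,$$
where $m(\xi)=\prod_{k=1}^dm_1(\xi_k)m_0(\xi_k/2)$. If $q_j<\tau$, then one of $|g_{\mathbf0}(\xi/2)|^2$ and $|m(\xi)|^2$ is at most $\tau'=C2^{\beta D}\sqrt\tau$.

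The first alternative contributes at most $C2^{CD}\tau'$. Each factor of $m$ has finitely many zeros per period, all of finite order. The second alternative therefore holds on a proportion at most $C(\tau'^c+2^{-j})$ of the cube $|\omega|_\infty\le2^{j+D}$. The condition $2\omega\in2^{j-1}\mathbb Z^d$ holds on a proportion at most $C2^{-j}$. The squared norm is thus at most
$$C2^{-2\gamma D}+C2^{CD}(\tau^c+2^{-j}).$$
Use $2^{-j}\le Cp^{1/d}$, and take $2^D$ to be a small power of $1/(\tau+p)$. ∎

**Lemma 5.** *With high probability, $u$ has the support and signs of $z$, $\|u-z\|_\infty<1/2$, and $\|\Phi(u-z)\|_\infty\le\vartheta$.*

*Proof.* We analyze (7) with the true reference $R=\sum_{a\in\mathcal A}\operatorname{sgn}(z_a)\varphi_a$, dropping the subscript $j$. Once $|v_\lambda-z_\lambda|<1/2$ is proved at all levels, induction shows that the algorithm uses this reference.

Condition on the magnitudes $|z|$, satisfying (E1) and the first three cases of (E2). The signs remain independent and fair. Let $\alpha$ be a real vector on a subband $\mathcal B$ of level $j$, depending only on $|z|$. Put $f=1_\Omega\tilde\Phi\alpha/Q$, so that $\|f\|\le C\|\alpha\|/(p\tau)$. Since $\tilde\Phi^*X=z$,
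$$\langle\alpha,v-z\rangle=\operatorname{Re}\Big[\langle f,(|X|^2-P)R-QX\rangle+\langle f,wR\rangle-\langle1_{\Omega^c}\tilde\Phi\alpha,X\rangle\Big].\tag{17}$$

*The first term.* Put $\tilde Q=\sum_{\mathcal A}|z_a||\varphi_a|^2$ and $Q'=\sum_{\mathcal A}|z_a|\varphi_a^2$. Separating repeated indices in $|X|^2R$ gives
$$
\begin{aligned}
(|X|^2-P)R-QX={}&(\tilde P-P)R+(\tilde Q-Q)X+Q'\bar X\\
&-2\sum_{a\in\mathcal A}\operatorname{sgn}(z_a)z_a^2|\varphi_a|^2\varphi_a+N.
\end{aligned}\tag{18}
$$
Here $N$ is the sum of $z_kz_l\operatorname{sgn}(z_a)\varphi_k\bar\varphi_l\varphi_a$ over distinct $k,l,a$ with $a\in\mathcal A$.

On $\Omega$, (11) implies $2^{|i-j|}\le C\tau^{-C}$. Also $\sum_{\mathcal A}e(-2\omega\cdot t_a)=0$ there. By (E2) and (12), each of $|\tilde P-P|$, $|\tilde Q-Q|$, $|Q'|$ and $|\varphi_a|^2$ is at most $C\ell p\tau^{-C}s_j^{-c}$ on $\Omega$. The function $|\varphi_a|^2$ is the same for all $a\in\mathcal A$. Since $\|\Phi\|\le C$, the first four terms of (18), paired with $f$, have conditional $L^2$ norm at most $C\ell p\tau^{-C}s_j^{-c}\|f\|$.

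Let $\Gamma'=\Phi_{S\cap\mathcal A}\Phi_{S\cap\mathcal A}^*$, and let $\circ$ denote the entrywise product. Orthogonality of products of signs yields
$$\mathbb E|\langle f,N\rangle|^2\le C\sum_{k,l\in S}\sum_{a\in S\cap\mathcal A}|\langle f,\varphi_k\bar\varphi_l\varphi_a\rangle|^2=Cf^*(\Gamma\circ\bar\Gamma\circ\Gamma')f.$$
The matrix $\Gamma\circ\bar\Gamma$ is positive semidefinite, with diagonal entries at most $Cp^2$. Its entries are nonnegative, with row sums $(\Gamma^2)_{\omega\omega}\le Cp$.

By (E2), $\Gamma'$ equals $p\Phi_{\mathcal A}\Phi_{\mathcal A}^*$ plus a matrix with entries at most $C\ell ps_j^{-1/2}$ in modulus. To the first part we apply Schur's inequality $\|G\circ K\|\le\|K\|\max_\omega G_{\omega\omega}$, valid for $G\succeq0$. To the second we apply the row-sum bound. This gives
$$\|\Gamma\circ\bar\Gamma\circ\Gamma'\|\le Cp^3+C\ell p^2s_j^{-1/2}.$$
The first term of (17) therefore has conditional $L^2$ norm at most $C\ell\tau^{-C}(s_j^{-c}+\sqrt p)\|\alpha\|$.

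*The second term.* Given $z$, this term is Gaussian. By (E2), $\|R\|_\infty\le C\ell\sqrt p$, so its standard deviation is at most $C\ell\tau^{-1}\nu\sqrt p\,\|\alpha\|$.

*The third term.* Its conditional $L^2$ norm is at most $C\|1_{\Omega^c}\tilde\Phi\alpha\|$. We use two kinds of test vectors. For a coordinate vector, Lemma 4 applies directly.

The other test vectors are the real and imaginary parts of $(1_{\lambda\in S}\,e(-\omega_0\cdot t_\lambda))_{\lambda\in\mathcal B}$, for each frequency $\omega_0$. They have norm at most $C\sqrt{s_j}$. Write $1_{\lambda\in S}=p+(1_{\lambda\in S}-p)$. The first part gives a vector of norm at most $\sqrt{ps_j}$. By (E2), the image of the second under $\tilde\Phi$ is bounded pointwise by $C\ell\sqrt{s_j}\,|\tilde\varphi_\lambda|$, for any $\lambda\in\mathcal B$. Lemma 4 then gives
$$\|1_{\Omega^c}\tilde\Phi\alpha\|\le C\ell(\tau+p)^c\sqrt{s_j}.$$

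Apply (F1), the Gaussian tail bound and a union bound over the $O(n\ell)$ test vectors. With high probability, at all levels above $j_3$ and for all $\mathcal B$ and $\omega_0$,
$$|v_\lambda-z_\lambda|\le\epsilon_2,\qquad\Big|\sum_{\lambda\in S\cap\mathcal B}(v_\lambda-z_\lambda)e(-\omega_0\cdot t_\lambda)\Big|\le\epsilon_2\sqrt{s_j},\tag{19}$$
where
$$\epsilon_2=C\ell^3\big[(\tau+p)^c+\tau^{-C}\big(s_{j_3}^{-c}+(1+\nu)\sqrt p\big)\big].$$
Our order of choosing the exponents allows $\epsilon_2+\sqrt{s_{j_3}}\,\epsilon_1\le\ell^{-2A_2-2}$. Lemma 3 and the first bound in (19) give the support, the signs and $\|u-z\|_\infty<1/2$.

By (11) and the second bound in (19), a level $j>j_3$ contributes at most $C\epsilon_2\sqrt p\,2^{-\gamma|i(\omega_0)-j|}$ to $|\Phi(u-z)(\omega_0)|$. By Cauchy–Schwarz, (12) and Lemma 3, the levels up to $j_3$ together contribute at most $C\sqrt{ps_{j_3}}\,\epsilon_1$. The total is at most $\vartheta$. ∎

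### D. The Jacobian on the True Support

For real $h$ supported on $S$, put $H=\Phi h$ and $Mh=2\operatorname{Re}(\bar XH)$. By (12), $\|M\|\le C\ell\sqrt p$.

**Lemma 6.** *With high probability, $\|Mh\|\ge\sqrt p\,\ell^{-2A_2}\|h\|$ for all such $h$.*

*Proof.* We first show that $\|Mh\|^2\ge cp\|h\|^2$ when $h$ vanishes at all levels up to $j_2$. Expanding,
$$\tfrac12\|Mh\|^2=\sum_{k,l,\lambda,\mu}z_kz_lh_\lambda h_\mu K_{kl\lambda\mu},$$
$$K_{kl\lambda\mu}=\operatorname{Re}\sum_\omega(\varphi_k\bar\varphi_l\varphi_\lambda\bar\varphi_\mu+\bar\varphi_k\bar\varphi_l\varphi_\lambda\varphi_\mu).$$
We divide the terms into four classes.

*Class 1: $k=l$.* With $P'=\sum z_k^2\varphi_k^2$, these terms sum to at least $\sum_\omega(\tilde P-|P'|)|H|^2$, and every summand is nonnegative.

Fix a large constant $D$. Suppose that $i=i(\omega)\ge j_2-D$ and $2\omega\notin2^{i-D}\mathbb Z^d$. The levels $j\ge i-D$ contribute to $P'(\omega)$ with mean zero. As in (12), their total is at most $C\ell ps_i^{-c}$. By (E1), the lower levels contribute at most $Cp2^{-2\gamma D}$. Hence $\tilde P-|P'|\ge cp$ at such frequencies, for large $D$ and $A_2$.

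The octaves below $j_2-D$ carry at most $C2^{-2\gamma D}\|h\|^2$ of $\|H\|^2$. There are at most $C2^{dD}\ell$ other excluded frequencies, and at each $|H|^2\le\Gamma_{\omega\omega}\|h\|^2\le Cp\|h\|^2$. Since $\|H\|\ge c\|h\|$, this class contributes at least $cp\|h\|^2$.

*Class 2: $k\ne l$ and $\{k,l\}=\{\lambda,\mu\}$.* These terms sum to
$$\sum_{\lambda\ne\mu}z_\lambda h_\lambda z_\mu h_\mu\Big(3\langle|\varphi_\lambda|^2,|\varphi_\mu|^2\rangle+\operatorname{Re}\langle\varphi_\lambda^2,\varphi_\mu^2\rangle\Big).$$
The kernel is positive semidefinite once its diagonal is included. Its diagonal entries are $4\|\varphi_\lambda\|_4^4\le Cp/s_{j_2}$. The sum is therefore at least $-o(p)\|h\|^2$.

*Class 3: all other terms with a repeated index.* Here $k\ne l$. Either one index $a$ occurs twice and two others once, or $a$ occurs three times and one other once. Since $\|\Phi\|\le C$, the sum of $K^2$ over the unrepeated indices is at most $C\|\varphi_a\|_4^4$ in the first case. In the second it is at most $C\|\varphi_a\|_6^6\le Cp\|\varphi_a\|_4^4$.

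View this class as a matrix indexed by $\lambda,\mu\in S$. Average first over the signs and then over the support. The two cases have all their indices active with probabilities $p^3$ and $p^2$. The expected squared Frobenius norm is thus at most
$$Cp^3\sum_a\|\varphi_a\|_4^4\le Cp^3\ell=o(p^2),$$
because each level contributes $O(1)$ to the sum.

*Class 4: four distinct indices.* Color the indices independently and uniformly with four colors. The matrix of this class is $4^4$ times the average, over colorings, of the part in which $k,l,\lambda,\mu$ have colors $1,2,3,4$.

Fix a coloring, and let $X^{(1)},X^{(2)}$ be the parts of $X$ with the first two colors. Let $G_{\lambda\mu}=\sum z_kz_lK_{kl\lambda\mu}$, with the indices colored as above and $\lambda,\mu$ of level above $j_2$. The matrix $G$ is independent of the active sets $S_3,S_4$ of the last two colors.

Bernstein's inequality gives the following bounds outside an event of probability at most $n^{-10}$. First, $\|X^{(1)}\|_\infty,\|X^{(2)}\|_\infty\le C\ell\sqrt p$, so $\|G\|\le C\ell^2p$. Next, $b_k=\sum_lz_lK_{kl\lambda\mu}$ has variance at most $Cp\|\varphi_k\varphi_\lambda\varphi_\mu\|^2\le Cp^3$, and its summands are at most $C\|\varphi_\lambda\varphi_\mu\|_\infty\le Cp/s_{j_2}$. Hence
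$$|b_k|\le C\ell(p^{3/2}+p/s_{j_2}).$$
Finally, $\sum_kb_k^2\le C\|X^{(2)}\varphi_\lambda\varphi_\mu\|^2\le C\ell^2p^2$. Applying Bernstein's inequality to $G_{\lambda\mu}=\sum z_kb_k$, conditionally on color 2, yields
$$\max|G_{\lambda\mu}|\le C\ell^2(p^{3/2}+p/s_{j_2}).$$

We now use a random restriction argument in the manner of [16]. Apply (F2) to the outer products of the columns selected by $S_4$. Apply it again to the diagonal matrices $1_{\lambda\in S_3}\operatorname{diag}_\mu(G_{\lambda\mu}^2)$ to bound the largest squared column norm. The result is
$$\mathbb E_{S_3,S_4}\|G_{S_3,S_4}\|^2\le Cp\ell\|G\|^2+C\ell^2\max|G_{\lambda\mu}|^2=o(p^2).$$
The exceptional event is negligible, since always $\|G\|\le Cn$, and $p\ge1/n$. Averaging over colorings, the matrix of this class has expected norm $o(p)$.

By Markov's inequality, Classes 3 and 4 have norm $o(p)$ with high probability. This proves the bound for $h$ supported above level $j_2$.

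*General $h$.* Write $h=h'+h''$, where $h'$ contains the levels up to $j_2$. Split $H=H^-+H^+$ at level $j_4$, as for $X$. Let $(a,b)$ be a $j$-pair of distinct active indices with $j\le j_2$. By (E3),
$$\langle U_{ab},2\operatorname{Re}(\overline{X^-}H^-)\rangle=(z_ah_b+z_bh_a)\|B_{ab}\|^2.$$
The rest of $Mh$ is $2\operatorname{Re}(\overline{X^+}H+\overline{X^-}H^+)$. By (11) and (12), its norm on octave $i$ is at most $C\ell\sqrt p\,\epsilon_02^{\gamma|i-j|}\|h\|$. With (13), this gives
$$|z_ah_b+z_bh_a|\le Cs_{j_2}\big(\|Mh\|/\sqrt p+\ell\epsilon_0\|h\|\big).$$
Every active $a$ of level at most $j_2$ lies in a triangle of such pairs. The three sums $h_a/z_a+h_b/z_b$ on its edges determine $h_a/z_a$, so $|h_a|$ obeys the same bound. There are at most $Cs_{j_2}$ such indices.

The first part of the proof gives $\|h''\|\le C\|Mh\|/\sqrt p+C\ell\|h'\|$. Therefore
$$\|h\|\le C\ell s_{j_2}^{3/2}\big(\|Mh\|/\sqrt p+\ell\epsilon_0\|h\|\big).$$
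For large $A_4$ the last term is absorbed into the left side. The lemma follows when $A_2\ge3$. ∎

### E. Proof of Theorem 1

The good events hold together with probability at least $1-\delta/2-o(1)$. Lemmas 3 and 5 prove part 1, and we continue with the normalization $z'=z$.

Let $\sigma_*=\sqrt p\,\ell^{-2A_2}$. Lemma 5 gives $F(z)=|X|^2$ and $\|M_0-M\|\le C\vartheta=C\sigma_*/\ell$. By Lemma 6, the singular values of $M_0$ lie between $\sigma_*/2$ and $C\ell\sqrt p$.

The function $\min\{|\cdot|,\vartheta\}^2$ is $2\vartheta$-Lipschitz. For $h=z^{(k)}-z$, we therefore have
$$F(z^{(k)})-F(z)=M_0h+\mathcal E,\qquad\|\mathcal E\|\le C\vartheta\|h\|.$$
The exact least-squares step is $-h+M_0^\dagger(w-\mathcal E)$, and $\|M_0^\dagger\mathcal E\|\le\|h\|/4$ for large $n$. Allowing relative error $1/8$ in the step gives
$$\|z^{(k+1)}-z\|\le\tfrac12\|z^{(k)}-z\|+2\|M_0^\dagger w\|.\tag{20}$$

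The matrix $M_0$ depends on the noise, but we have the identity
$$M_0^{\mathsf T}w=2\operatorname{Re}\big(\Phi_S^*\operatorname{diag}(w)\Phi_S\big)u.$$
Given $z$, the matrix in parentheses is a Gaussian series. Its variance parameter in (F3) is at most $C\nu^2p^2\|\Phi\|^2\max_\omega\Gamma_{\omega\omega}\le C\nu^2p^3$. Since $\|u\|\le2\|z\|$, with high probability
$$\|M_0^\dagger w\|\le4\sigma_*^{-2}\|M_0^{\mathsf T}w\|\le C\nu\sqrt p\,\ell^{4A_2+1/2}\|z\|.$$
Iterating (20) from $\|u-z\|\le\|z\|$ proves (10), provided $A\ge12A_2+3$. ∎

### F. Proof of Proposition 2

Assume $\nu>0$. Independence gives $\mathbb E|X(\omega)|^4\le3P(\omega)^2+Cp\sum_\lambda|\varphi_\lambda(\omega)|^4$, and (11) gives $\sum_\lambda\|\varphi_\lambda\|_4^4\le C\ell$. By the capacity bound for Gaussian channels, the mutual information satisfies
$$I(z;y)\le\sum_\omega\frac{\mathbb E|X(\omega)|^4}{2\nu^2P(\omega)^2}\le\frac{C(n+\ell/p)}{\nu^2}\le\frac{Cn}{\nu^2}.$$

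Given $|z|$, the signs are $|S|$ fair bits, and $|S|\ge s/2$ with high probability. An estimate within $\|z\|/(2\kappa)\le\sqrt{|S|}/2$ of $z'$ has at most $|S|/4$ wrong signs on the support of $z'$. There are at most $4n$ trivial transformations. A successful estimate thus confines the sign vector to a list of size at most $4n\,2^{0.82|S|}$, determined by $y$ and $|z|$. Fano's inequality gives $I(z;y)\ge cs-C\ell\ge cs/2$. Comparing the two bounds yields $\nu^2\le Cn/s$. ∎
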